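\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\operatorname{L}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\sfour}[1]{\lVert #1\rVert_{S_4}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
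\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Fourth Moment Theorems beyond eigenfunctions]{Fourth Moment Theorems for complex Gaussian approximation beyond eigenfunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend Campese's fourth moment bound for complex Gaussian approximation from chaotic eigenfunctions to holomorphic sums of eigenfunctions with different eigenvalues. For a general Markov diffusion generator, the sums are finite and jointly chaotic, holomorphy is defined through a symmetry, and the constant depends on the dimension and the spectrum. For the complex Ornstein--Uhlenbeck generator, the chaos expansion may be infinite and the constant is absolute: every centered holomorphic $\C^d$-valued functional $F\in L^4$ with identity covariance is within Wasserstein distance $8\sqrt{d\,(\E|F|^4-d(d+1))}$ of a standard complex Gaussian vector. The exponent $1/2$ is optimal. On higher Landau levels we obtain the exponent $1/4$, with a logarithmic dependence on the level. The main tools are Hankel matrices and a second order Stein identity.
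\end{abstract}
\maketitle

\section{Introduction}

Let $F$ be a centered random vector in $\C^d$ with covariance $C=(\E F_j\ov F_k)_{j,k}$, and put
\[
\kappa(F)=\E|F|^4-(\tr C)^2-\hs{C}^2 .
\]
This quantity vanishes for complex Gaussian vectors. A class of random vectors obeys a Fourth Moment Theorem if, within the class, a small value of $\kappa$ forces the law to be nearly Gaussian. Nualart and Peccati~\cite{NuP05} found this phenomenon for real multiple Wiener--It\^o integrals, and Peccati and Tudor~\cite{PT05} for vectors of them. Nourdin and Peccati quantified it by Stein's method~\cite{NP09} and later determined the optimal rate~\cite{NP15}.

Ledoux~\cite{Led12}, Azmoodeh, Campese and Poly~\cite{ACP14} and Campese, Nourdin, Peccati and Poly~\cite{CNPP16} replaced multiple integrals by chaotic eigenfunctions of a Markov diffusion generator. The complex version is due to Campese~\cite[Theorem 4.6]{Cam15}. It bounds the Wasserstein distance between a vector of chaotic eigenfunctions and a complex Gaussian vector by second and fourth moments; for $d=1$ and matching variance, the bound has order $\kappa^{1/4}$. For circularly symmetric vectors of complex multiple integrals, Chen, Chen and Liu obtained the order $\sqrt{d\kappa}$ in~\cite[Theorem 3.12]{CCL23}. For one integral of fixed order, they recently showed that the exact rate is the maximum of the third moments and the fourth cumulant~\cite{CCL26b}, building on~\cite{CCL26a}.

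In all these results, each component is a single eigenfunction. This hypothesis cannot simply be dropped, as $\kappa$ has no sign on sums of eigenfunctions. The closest results beyond it that we know of are those of Basse-O'Connor, Kramer-Bang and Svendsen~\cite{BKS25} on real Wiener space. They treat sums of two multiple integrals of opposite parity, and series of independent multiple integrals under a regularity condition. In both situations the terms of indefinite sign in the fourth cumulant vanish.

In this paper, we show that in the complex domain the eigenfunction hypothesis can be replaced by holomorphy. For a general diffusion generator, Theorem~\ref{thm:general} extends Campese's bound, with a constant depending on $d$ and the spectrum, to vectors whose components may be finite holomorphic sums of jointly chaotic eigenfunctions. Our main result, Theorem~\ref{thm:hol}, concerns the Ornstein--Uhlenbeck generator. If $F\in L^4$ is any centered holomorphic functional of a complex Gaussian process with $C=\Id$, and $Z$ is a standard complex Gaussian vector, then
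\begin{equation}\label{eq:intro}
d_W(F,Z)\le 8\sqrt{d\,\kappa(F)} .
\end{equation}
Nothing is assumed about the number, the orders or the dependence of the terms in the chaos expansion of $F$. For example, \eqref{eq:intro} applies to entire maps $\C^n\to\C^d$ that are normalized in this way, uniformly in $n$. The exponent $1/2$ cannot be improved, even if all third moments vanish. Finally, Theorem~\ref{thm:landau} gives a bound with exponent $1/4$, logarithmic in the eigenvalue, on the eigenspaces of a family of non-real Ornstein--Uhlenbeck operators. These include the Landau levels, whose elements also have infinite chaos expansions in general.

For holomorphic sums, the terms of indefinite sign in $\kappa$ do not vanish, but they can be regrouped into squares. On Gaussian space we do this with the Hankel matrices of Janson, Peetre and Rochberg~\cite{JPR87}. Combined with the usual Stein bound, the resulting estimates only give $\kappa^{1/4}$. To reach~\eqref{eq:intro}, we prove a second order identity which shows that the dominant part of the Stein kernel contributes only quadratically.

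Section~\ref{sec:prelim} collects notation and Gaussian estimates. Section~\ref{sec:frame} introduces holomorphic sums and their Hankel matrices. The Fourth Moment Theorems are stated and proved in Section~\ref{sec:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $Z\sim C\mathcal N_d(0,\Sigma)$ for a centered, circularly symmetric Gaussian vector with positive definite covariance $\Sigma$, and put $c(\Sigma)=\op{\Sigma^{-1}}\op{\Sigma}^{1/2}$. The Wasserstein distance $d_W(F,Z)$ is the supremum of $|\E h(F)-\E h(Z)|$ over all $1$-Lipschitz functions $h$ on $\C^d$. It suffices to consider real $h$.

The Euclidean norm of a matrix or tensor is denoted by $\hs{\cdot}$, and $\|G\|_2^2=\E\hs{G}^2$ if $G$ is random. The Schatten norm $\sfour{K}=\hs{KK^*}^{1/2}=\hs{K^*K}^{1/2}$ satisfies $\hs{KA^*}\le\sfour K\sfour A$. Subscripts on the test functions $h,v,\varphi$ denote Wirtinger derivatives, as in $v_{j\bar k}=\partial_{z_j}\partial_{\bar z_k}v$.

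\subsection{Complex Gaussian calculus}
Let $\gamma$ be the standard complex Gaussian measure on $\C^n$, $n\le\infty$. The adjoints of $\partial_i=\partial_{z_i}$ and $\bar\partial_i=\partial_{\bar z_i}$ in $L^2(\gamma)$ are $\partial_i^*=z_i-\bar\partial_i$ and $\bar\partial_i^*=\bar z_i-\partial_i$. Put
\[
N=\sum_i\partial_i^*\partial_i,\qquad \ov N=\sum_i\bar\partial_i^*\bar\partial_i,\qquad
e_{\alpha\beta}=\frac{(\partial^*)^\alpha(\bar\partial^*)^\beta1}{\sqrt{\alpha!\beta!}} .
\]
The complex Hermite polynomials $e_{\alpha\beta}$ form an orthonormal basis of $L^2(\gamma)$, see~\cite{Ito52}. The operators $N$ and $\ov N$ multiply $e_{\alpha\beta}$ by the orders $|\alpha|$ and $|\beta|$ of the two multi-indices. Let $\mathcal H_{p,q}$ be the closed span of the $e_{\alpha\beta}$ with $|\alpha|=p$ and $|\beta|=q$. A \emph{holomorphic functional} is an element of $\bigoplus_{p\ge0}\mathcal H_{p,0}$. For $n<\infty$, these are the entire functions in $L^2(\gamma)$.

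\subsection{Gaussian smoothing}

\begin{lemma}\label{lem:smooth}
Let $h$ be real and $1$-Lipschitz on $\C^d$, let $\rho,\sigma>0$, and put $v(z)=\E h(\rho z+\sigma Z)$ with $Z\sim C\mathcal N_d(0,\Id)$. At every point, the tensor of derivatives of $v$ of order $p+1$ in $z$ and $q$ in $\bar z$ has Euclidean norm at most $\frac12\sqrt{p!q!}\,\rho\,(\rho/\sigma)^{p+q}$.
\end{lemma}

\begin{proof}
For $|\alpha|=p$ and $|\beta|=q$, integration by parts gives
\[
\partial^\alpha\bar\partial^\beta v_j(z)=\rho(\rho/\sigma)^{p+q}\sqrt{\alpha!\beta!}\;\E\big[h_j(\rho z+\sigma Z)\ov{e_{\alpha\beta}(Z)}\big].
\]
Each pair $(\alpha,\beta)$ corresponds to $p!q!/(\alpha!\beta!)$ ordered tuples of indices. Now use Bessel's inequality and $\sum_j|h_j|^2\le1/4$.
\end{proof}

\section{Holomorphic sums of eigenfunctions}\label{sec:frame}

\subsection{Generators with a symmetry}
We adopt the setting of~\cite[Section 3]{Cam15}. Thus $\LL$ is the complexification of a symmetric Markov diffusion generator on a probability space $(E,\mu)$, and $\E$ is integration against $\mu$. The spectrum of $-\LL$ is a discrete set $0=\lambda_0<\lambda_1<\dots$, with no finite accumulation point. The carr\'e du champ is given by $2\Gamma(F,G)=\LL(F\ov G)-F\LL\ov G-\ov G\LL F$. The eigenfunctions we consider belong to an algebra, contained in all $L^p$ with $p<\infty$, on which the chain rule and integration by parts hold. For a vector $F$ of finite sums of such eigenfunctions with nonzero eigenvalues, and $Z\sim C\mathcal N_d(0,\Sigma)$, \cite[Theorem 4.4]{Cam15} states that
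\begin{equation}\label{eq:stein}
d_W(F,Z)\le2c(\Sigma)\Big(\|\Gamma(\ov F,-\LL^{-1}F)\|_2^2+\|\Gamma(F,-\LL^{-1}F)-\Sigma\|_2^2\Big)^{1/2},
\end{equation}
where $\Gamma(F,G)$ stands for the matrix $(\Gamma(F_j,G_k))_{j,k}$.

We call eigenfunctions $F,G$ with eigenvalues $-a,-b$ \emph{jointly chaotic} if $FG$ and $F\ov G$ lie in the spectral subspace $\{-\LL\le a+b\}$. This is the property used in the proof of~\cite[Corollary 4.3]{Cam15}. It agrees with~\cite[Definition 4.1]{Cam15} when $\lambda_k=k$.

\begin{definition}
A \emph{symmetry} of $\LL$ is a measure preserving flow $(\Theta_t)_{t\in\mathbb R}$ on $E$ such that $G\mapsto G\circ\Theta_t=e^{\mathrm itJ}G$ is a strongly continuous unitary group which commutes with $\LL$ and satisfies $|J|\le-\LL$. A function $G$ has \emph{charge} $m$ if $JG=mG$.
\end{definition}

Charges add under multiplication and change sign under conjugation. Functions of different charges are orthogonal.

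\begin{definition}\label{def:sum}
Let $F_j=\sum_{a\in\mathcal S_j}F_{j,a}$ for $1\le j\le d$, where $\mathcal S_j\subset\{\lambda_1,\lambda_2,\dots\}$ is finite, $\LL F_{j,a}=-aF_{j,a}$, and any two of the $F_{j,a}$, equal or not, are jointly chaotic. We call $F=(F_1,\dots,F_d)$ a \emph{vector of chaotic sums} if, for some symmetry, every component is of one of the following types:
\begin{itemize}
\item[(E)] $\mathcal S_j$ has one element and $F_j$ has a charge;
\item[(H)] $F_{j,a}$ has charge $a$ for each $a\in\mathcal S_j$.
\end{itemize}
Components of type (H) are called \emph{holomorphic}.
\end{definition}

The trivial flow is a symmetry for which every function has charge zero. Hence every vector of jointly chaotic eigenfunctions with nonzero eigenvalues satisfies Definition~\ref{def:sum}.

\begin{example}[The complex Ornstein--Uhlenbeck generator]\label{ex:ou}
Let $\LL=-(N+\ov N)$ on $L^2(\gamma)$. The rotations $z\mapsto e^{\mathrm it}z$ form a symmetry with $J=N-\ov N$. Any two eigenfunctions are jointly chaotic, and the components of type (H) are the centered holomorphic functionals with a finite chaos expansion.

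For $-1\le\theta\le1$, the operator
\[
\LL_\theta=\LL+\theta J=-(1-\theta)N-(1+\theta)\ov N
\]
is self-adjoint and nonpositive, and it has the diffusion property because $J$ is a derivation. For $\theta\ne0$ it is not the complexification of a real operator. Its eigenspaces are the sums of the $\mathcal H_{p,q}$ along the lines $(1-\theta)p+(1+\theta)q=\lambda$. For $\theta=1$ they are the \emph{Landau levels} $\bigoplus_p\mathcal H_{p,q}$, and the kernel consists of the holomorphic functionals.
\end{example}

\begin{lemma}\label{lem:dense}
A centered eigenfunction $F\in L^4(\gamma)$ of $\LL_\theta$ is the $L^4$-limit of centered polynomials from the same eigenspace.
\end{lemma}

\begin{proof}
First condition on finitely many coordinates, then take Fej\'er means of $t\mapsto F(e^{\mathrm it}z)$. Both approximations converge in $L^4$ and act diagonally on the $e_{\alpha\beta}$. The second leaves finitely many values of $p-q$, and $p-q$ together with the eigenvalue determines $(p,q)$.
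\end{proof}

\subsection{Hankel matrices}
In this subsection we work on $(\C^n,\gamma)$ with $n<\infty$. All functions are polynomials, so all matrices have finitely many nonzero entries, except for $D=\operatorname{diag}(|\alpha|)$. Let $[\Phi]$ be the matrix of Hermite coefficients of $\Phi$:
\[
[\Phi]_{\alpha\beta}=\E[\Phi\,\ov{e_{\alpha\beta}}]=\E[\partial^\alpha\bar\partial^\beta\Phi]/\sqrt{\alpha!\beta!}.
\]
Then $\hs{[\Phi]}=\|\Phi\|_2$ and $[N\ov N\Phi]=D[\Phi]D$. The \emph{Hankel matrix} of a holomorphic polynomial $P$ is $H_P=(\partial^{\alpha+\nu}P(0)/\sqrt{\alpha!\nu!})_{\alpha,\nu}$. Applying the formula $\E[P\ov Q]=\sum_\nu\partial^\nu P(0)\ov{\partial^\nu Q(0)}/\nu!$ to derivatives of holomorphic polynomials $P,Q$, and using $\Gamma(P,Q)=\sum_i\partial_iP\,\ov{\partial_iQ}$, we get
\begin{equation}\label{eq:hankel}
[P\ov Q]=H_PH_Q^*,\qquad[\Gamma(P,Q)]=H_PDH_Q^* .
\end{equation}
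In particular $\|P\|_{L^4}=\sfour{H_P}$. The relation between Schatten norms of Hankel forms and Gaussian $L^p$-norms of their symbols goes back to~\cite{JPR87}.

Let $F$ be a centered vector of holomorphic polynomials. Separating the zero multi-index from the others, write
\[
H_{F_j}=\begin{pmatrix}0&f_j^T\\ f_j&K_j\end{pmatrix},
\]
and let $K$ be the matrix obtained by stacking $K_1,\dots,K_d$ vertically. Put
\[
\kappa_0(F)=\sfour K^4+2\sum_{j,k}|K_j\ov f_k|^2 .
\]

\begin{lemma}\label{lem:kappa}
We have $\kappa(F)=\kappa_0(F)+2\big|\sum_jK_j^*f_j\big|^2$. Moreover, $\kappa_0(TF)\le\op T^4\kappa_0(F)$ for every $d\times d$ matrix $T$.
\end{lemma}

\begin{proof}
By~\eqref{eq:hankel},
\begin{equation}\label{eq:FF}
[F_j\ov F_k]=\begin{pmatrix}C_{jk}&(K_k\ov f_j)^*\\ K_j\ov f_k&f_jf_k^*+K_jK_k^*\end{pmatrix}.
\end{equation}
The squared norms of these matrices add up to $\E|F|^4$. The lower right blocks contribute $(\tr C)^2+2|\sum_jK_j^*f_j|^2+\sfour K^4$, which gives the first claim. The second holds because the arrays $(K_jK_k^*)_{j,k}$ and $(K_j\ov f_k)_{j,k}$ transform by $T\otimes\ov T$.
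\end{proof}

Define $A_j$ and $B_j=K_j-A_j$ by
\[
(A_j)_{\alpha\nu}=\frac{|\nu|}{|\alpha|+|\nu|}(K_j)_{\alpha\nu},
\]
and let $A$ and $B$ be the corresponding stacked matrices. The next lemma rests on the classical boundedness of triangular truncation on $S_4$, see~\cite{GK70}. We include the argument to obtain a constant.

\begin{lemma}\label{lem:schur}
The norms $\sfour A$ and $\sfour B$ are at most $\sqrt3\,\sfour K$.
\end{lemma}

\begin{proof}
For $r>0$ write $K=K_++K_-$, where $K_+$ keeps the entries with $|\nu|>r|\alpha|$. A nonzero term of $\tr(K_+K_-^*K_+K_-^*)$ would require $r|\alpha|<|\nu|\le r|\alpha'|<|\nu'|\le r|\alpha|$, so this trace is zero. With $S=K_+-K_-$, we have
\[
4K_+K_-^*=(KK^*-SS^*)+(SK^*-KS^*).
\]
The first bracket is Hermitian and the second is skew-Hermitian. As the square of their sum has trace zero, they have the same Hilbert--Schmidt norm. Hence $\sfour S^2\le\sfour K^2+2\sfour S\sfour K$, that is, $\sfour S\le(1+\sqrt2)\sfour K$. Therefore
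\[
\sfour{K_\pm}\le(1+1/\sqrt2)\sfour K\le\sqrt3\,\sfour K .
\]
Finally, $A$ and $B$ are the averages of $K_+$ and $K_-$ against the probability measure $(1+r)^{-2}dr$ on $(0,\infty)$.
\end{proof}

\begin{proposition}\label{prop:est}
Let $F$ be a centered vector of holomorphic polynomials with $C=\Id$, and let $\kappa_0=\kappa_0(F)$. Put $U=N^{-1}F$ and
\[
\tau_{jk}=\Gamma(F_j,U_k),\qquad G=\tau-\Id,\qquad R_{jk}=F_j\ov F_k-\delta_{jk}-N\ov N(U_j\ov U_k).
\]
There is an orthogonal decomposition $G=\ov W+G'$, where the entries of $W$ are holomorphic polynomials, such that
\[
\|W\|_2^2\le3\sqrt{d\kappa_0},\qquad\|G'\|_2^2\le3\kappa_0 .
\]
Furthermore, $\|R\|_2^2\le10\kappa_0$.
\end{proposition}

\begin{proof}
We have
\[
H_{U_k}D=\begin{pmatrix}0&f_k^T\\0&A_k\end{pmatrix},\qquad DH_{U_k}=\begin{pmatrix}0&0\\f_k&B_k\end{pmatrix}.
\]
Thus~\eqref{eq:hankel} and~\eqref{eq:FF} give
\[
[G_{jk}]=\begin{pmatrix}0&(A_k\ov f_j)^*\\K_j\ov f_k&K_jA_k^*\end{pmatrix},\qquad
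[R_{jk}]=\begin{pmatrix}0&(K_k\ov f_j)^*\\K_j\ov f_k&K_jK_k^*-B_jB_k^*\end{pmatrix}.
\]
The first row of $[G_{jk}]$ represents an antiholomorphic polynomial, which we call $\ov W_{jk}$. The vectors $\ov f_j$ are orthonormal. If $\Pi$ is the projection onto their span, Lemma~\ref{lem:schur} yields
\[
\|W\|_2^2=\tr(A^*A\Pi)\le\sqrt d\,\sfour A^2\le3\sqrt{d\kappa_0}.
\]
The other two bounds follow from $\hs{KA^*}^2\le3\sfour K^4$ and $\hs{KK^*-BB^*}^2\le\sfour K^4+\sfour B^4\le10\sfour K^4$.
\end{proof}

\section{Fourth Moment Theorems beyond eigenfunctions}\label{sec:main}

In this section, $C$ is the covariance of $F$, $\kappa=\kappa(F)$ and $Z\sim C\mathcal N_d(0,\Sigma)$.

\subsection{General diffusion generators}

\begin{theorem}\label{thm:general}
Let $F$ be a vector of chaotic sums. Then $\kappa\ge0$ and
\[
d_W(F,Z)\le2c(\Sigma)\sqrt{\hs{C-\Sigma}^2+c_0\big(\kappa+\sqrt\kappa\,\tr C\big)},
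\]
where $c_0$ depends only on $d$, the spectrum of $\LL$ and $\max\bigcup_j\mathcal S_j$. If all components are of type \textup{(E)}, the term $\sqrt\kappa\,\tr C$ can be omitted.
\end{theorem}

\begin{remark}
In the notation of~\cite[Theorem 4.6]{Cam15}, $\hs{C-\Sigma}^2=\Psi_1$ and $\kappa=\Psi_3$. For the trivial symmetry we thus recover that bound, up to the value of the constant.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a type for each component. We write $\lesssim$ for inequalities up to constants like $c_0$, and put $M=(-\LL-|J|)/2\ge0$.

\emph{Step 1: a single term of the fourth moment.} Fix $j,k$. For $a,a'\in\mathcal S_j$ and $b,b'\in\mathcal S_k$, let $s=\min(a,a',b,b')$ and
\begin{align*}
X&=F_{j,a}\ov F_{j,a'},&Y&=F_{j,a}\ov F_{k,b'},&V&=F_{j,a}F_{k,b},\\
X'&=F_{k,b'}\ov F_{k,b},&Y'&=F_{j,a'}\ov F_{k,b},&V'&=F_{j,a'}F_{k,b'} .
\end{align*}
Then $\E|F_jF_k|^2$ is the sum of the numbers $I=\ip X{X'}=\ip Y{Y'}=\ip V{V'}$. The charges of $X$ and $X'$ are $a-a'$ and $b'-b$, so we may assume $a+b=a'+b'$. We have
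\begin{equation}\label{eq:cross}
\ip{-\LL X}{X'}+\ip{-\LL Y}{Y'}+\ip{-\LL V}{V'}=2(a+b)I .
\end{equation}
Indeed, consider the six integrals obtained from $I$ by replacing a product $G_1G_2$ of two of its four factors by $\Gamma(G_1,\ov G_2)$. Both sides of~\eqref{eq:cross} equal twice their sum: the left side by integration by parts, and the right side because $\E\LL(V\ov{V'})=0$.

If $a=a'$ and $b=b'$, then $X$ has charge zero and~\eqref{eq:cross} reads
\[
Q_{ab}:=\ip{M|F_{j,a}|^2}{|F_{k,b}|^2}=\ip{TY}Y+\ip{TV}V,\qquad T=\tfrac12(\LL+a+b).
\]
Here $TY=\Gamma(F_{j,a},F_{k,b})$ and $TV=\Gamma(F_{j,a},\ov F_{k,b})$. As $0\le T\le(a+b)/2$ on the spectral subspace containing $Y$ and $V$, we get
\begin{multline}\label{eq:Q}
Q_{ab}\ge\frac{a+b}2|\E F_{j,a}\ov F_{k,b}|^2\\+\frac2{a+b}\Big(\Var\Gamma(F_{j,a},F_{k,b})+\|\Gamma(F_{j,a},\ov F_{k,b})\|_2^2\Big).
\end{multline}

If $F_j$ or $F_k$ is of type (E), then necessarily $a=a'$ and $b=b'$, and so
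\begin{equation}\label{eq:IE}
I=\ip{(1-M/s)X}{X'}+Q_{ab}/s .
\end{equation}
Suppose instead that both are of type (H). Then $V$ has charge $a+b$ and lies in $\{-\LL\le a+b\}$. Since $|J|\le-\LL$, it follows that
\begin{equation}\label{eq:iso}
\LL V=-(a+b)V,\qquad\text{that is,}\qquad\Gamma(F_{j,a},\ov F_{k,b})=0 .
\end{equation}
The charge of $Y$ is $a-b'$, and $a+b-|a-a'|-|a-b'|=2s$. Thus~\eqref{eq:cross} becomes $\ip{MX}{X'}+\ip{MY}{Y'}=sI$, or equivalently
\begin{equation}\label{eq:IH}
I=\ip{(1-M/s)X}{X'}+\ip{(1-M/s)Y}{Y'} .
\end{equation}

\emph{Step 2: regrouping into squares.} By the chaos property, $X$ lies in $\{M\le a\wedge a'\}$ and $X'$ in $\{M\le b\wedge b'\}$. In~\eqref{eq:IH}, likewise, $Y$ lies in $\{M\le a\wedge b'\}$ and $Y'$ in $\{M\le a'\wedge b\}$. We may therefore replace $1-M/s$ in~\eqref{eq:IE} and~\eqref{eq:IH} by its positive part. This equals $\omega([0,s])$ for the positive operator valued measure
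\[
\omega(du)=\one_{\{M=0\}}\,\delta_0(du)+M\one_{\{M<u\}}\,u^{-2}du .
\]
Put $F_j^u=\sum_{a\ge u}F_{j,a}$. The condition $u\le s$ factorizes over $a,a',b,b'$, and $\omega$ preserves charges. Summing over all indices gives
\[
\E|F|^4=\int\ip{\omega(du)|F^u|^2}{|F^u|^2}+\sum_{j,k}\Xi_{jk},
\]
where
\[
\Xi_{jk}=\begin{cases}
\int\ip{\omega(du)F_j^u\ov{F_k^u}}{F_j^u\ov{F_k^u}}&\text{if $F_j$ and $F_k$ are of type (H)},\\[2pt]
\sum_{a,b}Q_{ab}/(a\wedge b)&\text{otherwise}.
\end{cases}
\]
Constants lie in $\{M=0\}$. Hence the first integral is at least $(\tr C)^2$, and $\Xi_{jk}\ge|C_{jk}|^2$ in the first case. In the second case the same inequality follows from~\eqref{eq:Q}, as at most one of the $\E F_{j,a}\ov F_{k,b}$ is nonzero. Consequently,
\begin{equation}\label{eq:Xi}
0\le\Xi_{jk}-|C_{jk}|^2\le\kappa .
\end{equation}

\emph{Step 3: the $\Gamma$-terms.} The function $\Gamma(F_j,-\LL^{-1}F_k)=\sum_{a,b}\Gamma(F_{j,a},F_{k,b})/b$ has mean $C_{jk}$. By~\eqref{eq:stein}, it remains to bound its variance and $\|\Gamma(\ov F_j,-\LL^{-1}F_k)\|_2^2$. If $F_j$ or $F_k$ is of type (E), both are $\lesssim\kappa$ by~\eqref{eq:Q} and~\eqref{eq:Xi}.

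Let both be of type (H). The second quantity then vanishes by~\eqref{eq:iso}. Put $Y_a=F_{j,a}\ov F_{k,a}$, with missing summands set to zero. The part of $F_j^u\ov{F_k^u}$ of charge zero is $S^u=\sum_{a\ge u}Y_a$, so~\eqref{eq:Xi} gives
\[
\Var(\one_{\{M=0\}}S^0)+\int_0^\infty\ip{M\one_{\{M<u\}}S^u}{S^u}\frac{du}{u^2}\le\kappa .
\]
Now $S^u$ is constant on each interval $(\lambda_{i-1},\lambda_i]$. On functions of charge zero, $M=-\LL/2$ takes only finitely many values in $(0,\lambda_i)$, and each of them receives a positive weight from this interval. Hence $\|\one_{\{0<M<\lambda_i\}}S^{\lambda_i}\|_2^2\lesssim\kappa$. Since $Y_{\lambda_i}=S^{\lambda_i}-S^{\lambda_{i+1}}$, we obtain
\begin{equation}\label{eq:Ya}
\|\one_{\{0<M<a\}}Y_a\|_2^2\lesssim\kappa .
\end{equation}
It follows that
\[
\sum_a\frac{\Gamma(F_{j,a},F_{k,a})}a=\one_{\{M=0\}}S^0+\sum_a(1-M/a)\one_{\{0<M<a\}}Y_a
\]
has variance $\lesssim\kappa$. For $a<b$, note that $M|F_{j,a}|^2$ lies in $\{0<M\le a\}$. By~\eqref{eq:Q}, and by~\eqref{eq:Ya} for the pair $(k,k)$,
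\[
\Var\Gamma(F_{j,a},F_{k,b})\lesssim Q_{ab}\le a\|F_{j,a}\|_{L^4}^2\big\|\one_{\{0<M<b\}}|F_{k,b}|^2\big\|_2\lesssim\|F_{j,a}\|_{L^4}^2\sqrt\kappa .
\]
The case $a>b$ is symmetric. Finally, $F_{j,a}$ is a limit of averages of the functions $e^{-\mathrm iat}F_j\circ\Theta_t$, so $\|F_{j,a}\|_{L^4}^4\le\E|F|^4\le\kappa+2(\tr C)^2$.
\end{proof}

\subsection{Arbitrary holomorphic functionals}
On Gaussian space, we can remove the dependence on the eigenvalues and double the exponent.

\begin{theorem}\label{thm:hol}
Let $F=(F_1,\dots,F_d)$ be a vector of centered holomorphic functionals in $L^4(\gamma)$. Then $\kappa\ge0$ and, if $C$ is invertible,
\[
d_W(F,Z)\le\hs{C^{1/2}-\Sigma^{1/2}}+8\,c(C)\sqrt{d\kappa} .
\]
\end{theorem}

Inserting Proposition~\ref{prop:est} into~\eqref{eq:stein} would only give the exponent $1/4$, because of $W$. As in the search for optimal rates on a fixed chaos~\cite{NP15}, we integrate by parts a second time. The identity we use is specific to holomorphic functionals.

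\begin{proposition}\label{prop:second}
In the setting of Proposition~\ref{prop:est}, let $v$ be a smooth function on $\C^d$ whose derivatives grow at most polynomially. With all functions of $z\in\C^d$ evaluated at $F$, we have
\begin{equation}\label{eq:first}
\E[\ov Nv]=\sum_{j,k}\E[G_{jk}v_{j\bar k}]
\end{equation}
and
\begin{multline}\label{eq:second}
\sum_{j,k}\E\big[G_{jk}(1+N+\ov N)v_{j\bar k}\big]
=\sum_{j,k}\E\big[R_{jk}v_{j\bar k}+G'_{jk}\ov Nv_{j\bar k}\big]\\
+\sum_{j,k,l,m}\E\big[(G_{lk}\ov G_{mj}+\ov W_{jk}G_{lm})v_{jl\bar k\bar m}\big].
\end{multline}
Here $N$ and $\ov N$ act on functions on $\C^d$.
\end{proposition}

\begin{proof}
Let $\varphi$ be a function like $v$, and let $P$ be a holomorphic polynomial on $\C^n$. Since $F_k=\sum_i\partial_i^*\partial_iU_k$ and $\partial_i\ov F=\partial_i\ov P=0$,
\begin{equation}\label{eq:ibp}
\E[\varphi\,\ov F_k\ov P]=\sum_l\E[\varphi_l\,\tau_{lk}\ov P].
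\end{equation}
Applying this to $\varphi_{\bar k}$ and summing over $k$, we get
\begin{equation}\label{eq:ibpN}
\E[\ov P\;\ov N\varphi]=\sum_{l,m}\E[\ov P\,G_{lm}\varphi_{l\bar m}].
\end{equation}
The choice $P=1$ gives~\eqref{eq:first}.

Next we compute $\E[(F_j\ov F_k-\delta_{jk})\varphi]$ in two ways. Apply~\eqref{eq:ibp} to $z_j\varphi$, and then its conjugate form $\E[F_j\varphi_k]=\sum_m\E[\varphi_{k\bar m}\ov\tau_{mj}]$. The result is
\[
\E[G_{jk}\varphi]+\sum_l\E[G_{lk}F_j\varphi_l]+\sum_m\E[\varphi_{k\bar m}\ov\tau_{mj}].
\]
On the other hand, on $\C^n$ we have
\[
N\ov N(U_j\ov U_k)=\sum_{i,i'}\partial_i^*\bar\partial_{i'}^*\big(\partial_iU_j\,\ov{\partial_{i'}U_k}\big),\qquad
\partial_{i'}\bar\partial_i\big(\varphi(F)\big)=\sum_{l,m}\varphi_{l\bar m}\,\partial_{i'}F_l\,\ov{\partial_iF_m}.
\]
By the definition of $R$ and two integrations by parts, the same expectation equals
\[
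\E[R_{jk}\varphi]+\sum_{l,m}\E[\varphi_{l\bar m}\tau_{lk}\ov\tau_{mj}].
\]
Comparing the two expressions and writing $\tau=\Id+G$, we find
\[
\E[G_{jk}\varphi]+\sum_l\E\big[G_{lk}(F_j\varphi_l-\varphi_{l\bar j})\big]
=\E[R_{jk}\varphi]+\sum_{l,m}\E[\varphi_{l\bar m}G_{lk}\ov G_{mj}].
\]
Take $\varphi=v_{j\bar k}$ and sum over $j,k$. Since $\sum_j(z_jv_{jl\bar k}-v_{jl\bar k\bar j})=Nv_{l\bar k}$, the left side becomes $\sum_{j,k}\E[G_{jk}(1+N)v_{j\bar k}]$. To obtain~\eqref{eq:second}, add $\sum_{j,k}\E[G_{jk}\ov Nv_{j\bar k}]$ to both sides. On the right, write $G=\ov W+G'$ and use~\eqref{eq:ibpN} with $P=W_{jk}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hol}]
By Lemma~\ref{lem:dense}, we may assume that $F$ is a polynomial. Then $\kappa\ge\kappa_0\ge0$ by Lemma~\ref{lem:kappa}. It suffices to prove that
\begin{equation}\label{eq:goal}
d_W(F,Z)\le8\Delta,\qquad\Delta=\sqrt{d\kappa_0},\qquad\text{when }C=\Sigma=\Id .
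\end{equation}
Indeed, applying~\eqref{eq:goal} to $C^{-1/2}F$ and using Lemma~\ref{lem:kappa}, we see that $F$ is within distance $8c(C)\sqrt{d\kappa}$ of $C\mathcal N_d(0,C)$. The latter law is within distance $\hs{C^{1/2}-\Sigma^{1/2}}$ of $C\mathcal N_d(0,\Sigma)$, as both are linear images of one standard Gaussian vector. Moreover, an independent coupling gives $d_W(F,Z)\le\sqrt{2d}$ in~\eqref{eq:goal}, so we may assume $\kappa_0\le1/32$. Proposition~\ref{prop:est} then yields
\begin{equation}\label{eq:sizes}
\|R\|_2\le\sqrt{10}\,\Delta,\qquad\sqrt d\,\|G'\|_2\le\sqrt3\,\Delta,\qquad\|W\|_2^2\le\|G\|_2^2\le3.54\,\Delta .
\end{equation}

Let $h$ be real and $1$-Lipschitz. Let $v^t$ be the function of Lemma~\ref{lem:smooth} with $\rho=e^{-t}$ and $\sigma=\sqrt{1-\rho^2}$. This is the Ornstein--Uhlenbeck semigroup applied to $h$, so
\[
\partial_tv^t=-(N+\ov N)v^t,\qquad\partial_tv^t_{j\bar k}=-(2+N+\ov N)v^t_{j\bar k}.
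\]
Put $y(t)=\sum_{j,k}\E[G_{jk}v^t_{j\bar k}(F)]$, and let $g(t)$ be the left side of~\eqref{eq:second} for $v=v^t$. As $v^t$ is real, \eqref{eq:first} gives
\[
\E h(F)-\E h(Z)=2\re\int_0^\infty y(t)\,dt .
\]
Furthermore $y'=-y-g$, and $y(t)=O(e^{-2t})$ as $t\to\infty$ by Lemma~\ref{lem:smooth}. Hence $y(t)=\int_t^\infty e^{s-t}g(s)\,ds$, and
\[
|\E h(F)-\E h(Z)|\le2\int_0^\infty(e^t-1)|g(t)|\,dt .
\]
We estimate $g$ by~\eqref{eq:second}. Since $\ov Nv_{j\bar k}=\sum_m(\bar z_mv_{j\bar k\bar m}-v_{jm\bar k\bar m})$ and $\E|F|^2=d$, Lemma~\ref{lem:smooth} and the Cauchy--Schwarz inequality give
\[
2|g(t)|\le\|R\|_2\frac{\rho^2}\sigma+\sqrt{2d}\,\|G'\|_2\Big(\frac{\rho^3}{\sigma^2}+\frac{\rho^4}{\sigma^3}\Big)+2\sqrt2\,\|G\|_2^2\frac{\rho^4}{\sigma^3}.
\]
The measure $(e^t-1)dt$ corresponds to $(1-\rho)\rho^{-2}d\rho$ on $(0,1)$. The integrals of $\rho^2/\sigma$, $\rho^3/\sigma^2$ and $\rho^4/\sigma^3$ against it are $\pi/2-1$, $1-\log2$ and $2-\pi/2$, respectively. By~\eqref{eq:sizes},
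\[
|\E h(F)-\E h(Z)|\le(1.81+1.81+4.30)\Delta\le8\Delta .\qedhere
\]
\end{proof}

As in the Peccati--Tudor Theorem, mixed fourth moments are not needed for convergence.

\begin{corollary}
Let $F_n=(F_{1,n},\dots,F_{d,n})$ be vectors of centered holomorphic functionals whose covariances converge to $\Sigma$. If $\E|F_{j,n}|^4\to2\Sigma_{jj}^2$ for each $j$, then $F_n$ converges in law to $Z$. The converse holds if $(|F_n|^4)_n$ is uniformly integrable.
\end{corollary}

\begin{proof}
For a polynomial vector $F$, put $s=\sum_j\sqrt{\kappa(F_j)}$. By Lemma~\ref{lem:kappa},
\[
\op K^2\le\sfour K^2=\Big\|\sum_jK_j^*K_j\Big\|_{\mathrm{HS}}\le s,
\]
and therefore $\kappa(F)\le s^2+4s\tr C$. This inequality extends to $L^4$ by Lemma~\ref{lem:dense}. Hence $\kappa(F_n)\to0$, and Theorem~\ref{thm:hol} applies. The converse is immediate.
\end{proof}

\begin{remark}
Let $d=n=1$ and $\Sigma=1$.

(i) The exponent $1/2$ is optimal. For $F=(z+\varepsilon z^3)/\sqrt{1+6\varepsilon^2}$ with $\varepsilon>0$, we have $\kappa=72\varepsilon^2+O(\varepsilon^4)$. For real $h\in C_c^\infty(\C)$, Taylor's formula and integration by parts give
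\[
\E h(F)-\E h(Z)=2\varepsilon\,\E\big[h(Z)\re(Z^3\ov Z-3Z^2)\big]+O(\varepsilon^2).
\]
Thus $d_W(F,Z)\ge c\sqrt\kappa$ for some $c>0$ and all small $\varepsilon$. All third moments of $F$ vanish, because $F$ is odd. So the rate of~\cite{CCL26b} does not extend from a fixed chaos to holomorphic functionals.

(ii) Holomorphy cannot be dropped. For $F=z+\varepsilon z(|z|^2-2)\in\mathcal H_{1,0}\oplus\mathcal H_{2,1}$ with real $\varepsilon$, $\kappa$ is a polynomial in $\varepsilon$ with lowest term $8\varepsilon$ and highest term $168\varepsilon^4$. It therefore vanishes at some $\varepsilon<0$. The corresponding $F$ has heavier tails than a Gaussian variable.
\end{remark}

\subsection{Non-real Ornstein--Uhlenbeck operators}
We finish with the remaining eigenspaces of the operators $\LL_\theta$ from Example~\ref{ex:ou}.

\begin{theorem}\label{thm:landau}
Let $-1\le\theta\le1$, and let $F$ be a centered vector in $L^4(\gamma)$ with $\LL_\theta F_j=-a_jF_j$, where $0\le a_j\le\lambda$. Then $\kappa\ge0$ and, if $C$ is invertible,
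\[
d_W(F,Z)\le\hs{C^{1/2}-\Sigma^{1/2}}+8\,c(C)\sqrt{d\kappa}+3\big(d\kappa\log(1+\lambda)\big)^{1/4}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:dense}, we may assume that $F$ is a polynomial on $\C^n$. We compare it with its Segal--Bargmann transform
\[
\widehat F(z,w)=\sum_{\alpha,\beta}[F]_{\alpha\beta}\frac{z^\alpha w^\beta}{\sqrt{\alpha!\beta!}},
\]
which is a centered holomorphic vector on $(\C^{2n},\gamma)$ with covariance $C$. The interpolation below is a version of the two-parameter transform of Driver and Hall~\cite{DH99}.

For $0\le t\le1$, let $\E_t$ be the expectation when $w=t\bar z+\sqrt{1-t^2}\,z'$ and $z,z'$ are independent with law $\gamma$. With $\Lambda=\sum_i\partial_{z_i}\partial_{w_i}$, Gaussian integration by parts gives $\frac d{dt}\E_t\Phi=\E_t(\Lambda+\ov\Lambda)\Phi$. Differentiating in $t$, we see that for holomorphic polynomials $P,Q$
\begin{equation}\label{eq:isom}
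\E_t\big[e^{-t\Lambda}P\;\ov{e^{-t\Lambda}Q}\big]=\E_0[P\ov Q].
\end{equation}
Put $F^t=e^{-t\Lambda}\widehat F$. Then $F^0=\widehat F$ and $F^1(z,\bar z)=F(z)$. Expand
\[
e^{t\Lambda}(F_j^tF_k^t)=\sum_{r\ge0}t^rP^r_{jk},\qquad P^0_{jk}=\widehat F_j\widehat F_k .
\]
Give each $z_i$ the weight $1-\theta$ and each $w_i$ the weight $1+\theta$. Then $\widehat F_j$ is homogeneous of weight $a_j$, and $\Lambda$ lowers weights by $2$. So $P^r_{jk}$ has weight $a_j+a_k-2r$. Hence it vanishes for $r>\lambda$, and the $P_{jk}^r$ with different $r$ are orthogonal under $\E_0$. By~\eqref{eq:isom} with $t=1$,
\begin{equation}\label{eq:split}
\kappa=\kappa(\widehat F)+\sum_{1\le r\le\lambda}\|P^r\|_2^2 .
\end{equation}
In particular $0\le\kappa(\widehat F)\le\kappa$. In view of Theorem~\ref{thm:hol}, it remains to bound $d_W(F,\widehat F)$.

Let $S^t_{jk}=\Lambda(F^t_jF^t_k)-F^t_j\Lambda F^t_k-F^t_k\Lambda F^t_j$. Differentiating the expansion above gives $e^{t\Lambda}S^t=\sum_{r\ge1}rt^{r-1}P^r$. Let $h$ be real and $1$-Lipschitz, and let $v$ be as in Lemma~\ref{lem:smooth} with $\rho=1$ and any $\sigma>0$. By the chain rule, that lemma and~\eqref{eq:isom},
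\[
\Big|\frac d{dt}\E_tv(F^t)\Big|=\Big|\re\sum_{j,k}\E_t[v_{jk}(F^t)S^t_{jk}]\Big|\le\frac1{2\sigma}\Big(\sum_{1\le r\le\lambda}r^2t^{2r-2}\|P^r\|_2^2\Big)^{1/2}.
\]
For $\lambda<1$ the right side is zero. Otherwise, we integrate over $[0,1]$ and use the Cauchy--Schwarz inequality with the weight $\psi(t)=1-t+1/\lambda$, for which
\[
\int_0^1\frac{dt}{\psi(t)}=\log(1+\lambda),\qquad\int_0^1r^2t^{2r-2}\psi(t)\,dt=\frac r{2r-1}\Big(\frac12+\frac r\lambda\Big)\le\frac32 .
\]
In both cases, \eqref{eq:split} and $|v-h|\le\sigma\sqrt d$ give
\[
d_W(F,\widehat F)\le2\sigma\sqrt d+\frac1{2\sigma}\sqrt{\tfrac32\kappa\log(1+\lambda)} .
\]
The infimum over $\sigma$ is $2(\frac32d\kappa\log(1+\lambda))^{1/4}$, which completes the proof.
\end{proof}

\begin{remark}
Taking $\theta=1$ and $\lambda=2q$ gives a Fourth Moment Theorem on the whole $q$-th Landau level. For $\theta=0$ the components are multiple integrals, for which better rates are known~\cite{CCL23,CCL26b}. We do not know whether the exponent $1/4$ in Theorems~\ref{thm:general} and~\ref{thm:landau} can always be raised to $1/2$.
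\end{remark}

\begin{thebibliography}{CNPP16}

\bibitem[ACP14]{ACP14} E.~Azmoodeh, S.~Campese and G.~Poly. Fourth moment theorems for Markov diffusion generators. \emph{J. Funct. Anal.} 266, 2014.

\bibitem[BKS25]{BKS25} A.~Basse-O'Connor, D.~Kramer-Bang and C.~Svendsen. Fourth-moment theorems for sums of multiple integrals. arXiv:2502.03596, 2025.

\bibitem[Cam15]{Cam15} S.~Campese. Fourth Moment Theorems for complex Gaussian approximation. arXiv:1511.00547, 2015.

\bibitem[CCL23]{CCL23} H.~Chen, Y.~Chen and Y.~Liu. An improved complex fourth moment theorem. arXiv:2304.08088, 2023.

\bibitem[CCL26a]{CCL26a} H.~Chen, Y.~Chen and Y.~Liu. Optimal Sobolev rate for Gaussian density approximation of Wiener chaos vectors. arXiv:2609.07066, 2026.

\bibitem[CCL26b]{CCL26b} H.~Chen, Y.~Chen and Y.~Liu. Optimal Gaussian approximation for complex Wiener--It\^o integrals. arXiv:2610.04532, 2026.

\bibitem[CNPP16]{CNPP16} S.~Campese, I.~Nourdin, G.~Peccati and G.~Poly. Multivariate Gaussian approximations on Markov chaoses. \emph{Electron. Commun. Probab.} 21, 2016.

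\bibitem[DH99]{DH99} B.~K.~Driver and B.~C.~Hall. Yang--Mills theory and the Segal--Bargmann transform. \emph{Comm. Math. Phys.} 201, 1999.

\bibitem[GK70]{GK70} I.~C.~Gohberg and M.~G.~Krein. \emph{Theory and applications of Volterra operators in Hilbert space}. Amer. Math. Soc., 1970.

\bibitem[It\^o52]{Ito52} K.~It\^o. Complex multiple Wiener integral. \emph{Japan. J. Math.} 22, 1952.

\bibitem[JPR87]{JPR87} S.~Janson, J.~Peetre and R.~Rochberg. Hankel forms and the Fock space. \emph{Rev. Mat. Iberoamericana} 3, 1987.

\bibitem[Led12]{Led12} M.~Ledoux. Chaos of a Markov operator and the fourth moment condition. \emph{Ann. Probab.} 40, 2012.

\bibitem[NP09]{NP09} I.~Nourdin and G.~Peccati. Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145, 2009.

\bibitem[NP15]{NP15} I.~Nourdin and G.~Peccati. The optimal fourth moment theorem. \emph{Proc. Amer. Math. Soc.} 143, 2015.

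\bibitem[NuP05]{NuP05} D.~Nualart and G.~Peccati. Central limit theorems for sequences of multiple stochastic integrals. \emph{Ann. Probab.} 33, 2005.

\bibitem[PT05]{PT05} G.~Peccati and C.~A.~Tudor. Gaussian limits for vector-valued multiple stochastic integrals. In \emph{S\'eminaire de Probabilit\'es XXXVIII}, Springer, 2005.

\end{thebibliography}
\end{document}
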